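\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cB}{\mathscr{B}}
\newcommand{\yF}{y^{\rm F}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Index Policies for Multi-Agent Patrolling: A Counterexample and a Short Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fu, Wang and Chen proposed an index policy for finite-horizon multi-agent patrolling and, more generally, for multi-action bandits coupled by several linear constraints. Their main theorem says that, under strict indexability, every feasible policy close to the index policy is asymptotically optimal. We show that this statement is false, already for three areas and one time slot, and we give one short proof of two corrected versions. One version keeps the policy and assumes two properties of ties on which the original proof relies. The other keeps the indices, changes only how ties are broken, and needs no indexability assumption. Both reach the full original conclusion, with an explicit rate. The proof uses linear programming duality, induction along the list of ranked actions, and Hoeffding's inequality.
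\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{} team of mobile agents that patrols a large region must repeatedly decide which places to visit. If every place is modeled as a small Markov decision process (MDP), the task resembles the restless multi-armed bandit (RMAB) problem~\cite{whittle}. The difference is that an agent can reach only nearby places, so the single budget of an RMAB is replaced by one state-dependent budget per area.

In \cite{fwc}, Fu, Wang and Chen formalized this setting as \emph{multi-action bandits with multiple linear constraints} (MAB-ML) and ranked the possible movements by Lagrangian indices. Their main result \cite[Theorems 2 and 3]{fwc} concerns a system scaled by a parameter $h$. It asserts that, under strict indexability, the cost of a feasible policy close to the index policy is eventually within $e^{-\sigma h}+\delta$ of a lower bound on the optimum, for any $\delta>0$. The proof builds a mixed policy through Danskin's theorem, embeds the process in continuous time, smooths its drift, and applies Freidlin--Wentzell averaging and large deviations.

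Finite-horizon bandits have also been analyzed by more elementary means. For RMABs, \cite{hu} and \cite{brownsmith} proved the asymptotic optimality of Lagrangian index policies whose ties are broken by a solution of the relaxed problem, and \cite{zhang} combined priorities with quotas from the relaxed linear program (LP). In \cite{ggy}, an induction over time showed that a Lipschitz policy stays within $O(h^{-1/2})$ of its fluid limit, and is therefore asymptotically optimal exactly when that limit is optimal. LP-based policies for several resource constraints were designed in \cite{brownzhang,ggy2}. In \cite{fmn}, the fluid-limit criterion and exponential concentration were obtained for general weakly coupled bandits. These results do not decide whether the fluid limit of the policy in \cite{fwc} is optimal.

It need not be, so the main theorem of \cite{fwc} cannot be proved as stated. We establish the following instead.
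\begin{itemize}
\item The full conclusion holds for every MAB-ML problem, strictly indexable or not, when ties between the same indices are broken by LP quotas.
\item It holds for the original policy under two conditions on ties, neither of which can be dropped. For the patrol problem, this proves the theorems of \cite{fwc} whenever the mixed policy that they presuppose exists.
\item For patrolling, the gap to the lower bound is $O(h^{-1/2})$ in both cases. No better order is possible in general.
\end{itemize}
The idea of LP tie-breaking comes from \cite{hu,brownsmith,zhang}, and our probabilistic step is a pathwise form of the induction in \cite{ggy}. What we add, besides the counterexamples, is a direct analysis of the ranked list. Each allocation is a minimum of three affine terms. Complementary slackness identifies the smallest term in the fluid limit, and the same formula controls the error for finite $h$. The main theorem is proved in Appendices~\ref{app:slack}--\ref{app:track}, with no mixed policy, differential equation or rate function.

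Section~\ref{sec:model} sets up the model, Section~\ref{sec:relax} its relaxation, and Section~\ref{sec:policies} the policies. The main results are in Section~\ref{sec:main} and the counterexamples in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes. All statements about \cite{fwc} refer to its arXiv version.

\section{Model}\label{sec:model}

Throughout, $[N]=\{1,\ldots,N\}$. We work directly with the scaled model of \cite{fwc}. There, processes are labeled by an area and an agent type, and different types share no process and no constraint. We merge the two labels into one, which loses no generality.

\subsection{Multi-Agent Patrol Problem}

A region has $I$ areas, each divided into $h$ sub-areas. Area $i$ has a neighbourhood $\cB_i\subset[I]$, where $i\in\cB_i$, and $b\in\cB_i$ if and only if $i\in\cB_b$. A sub-area holds at most one agent. Its state consists of a finite-valued knowledge variable and an occupancy bit. In each slot $t\in[T]$, every agent must be placed in a sub-area of a neighbouring area. Accordingly, a sub-area of area $i$ takes action $b\in\cB_i$ if it receives an agent from area $b$, and action $0$ if it receives none.

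\subsection{Multi-Action Bandits with Multiple Linear Constraints}

In general there are $I$ classes of $h$ \emph{sub-processes} each. Class $i$ has a finite state space $\cS_i$ and a set $\cB_i\subset[I]$. The spaces $\cS_i$ are disjoint, with union $\cS$. For $s\in\cS_i$, write $i(s)=i$ and $\cB(s)=\cB_i$.

In slot $t$, a sub-process in state $s$ takes an action $b\in\cB(s)\cup\{0\}$, pays $c_t(s,b)$, and moves to a state $s'$ of its class with probability $P_t(s,b,s')$. Action $0$ is called \emph{resting}, and $c_t$ and $P_t$ depend on $b$ only through whether $b=0$. Given the history and the current actions, the transitions are independent. The initial states are also independent, and a sub-process of class $i(s)$ starts in $s$ with probability $\pi^0(s)$.

Let $X_t(s)$ count the sub-processes in state $s$ in slot $t$, and let $Y_t(s,b)$ count those among them that take action $b$. Action $b\in\cB(s)$ uses $w(s,b)>0$ units of \emph{budget} $b$; zero weights are treated in Remark~\ref{rem:zero}. Sums run over available actions only. For a given function $g\ge0$, a policy is \emph{feasible} if it always satisfies
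\begin{equation}\label{eq:budget}
\sum_{s}w(s,b)Y_t(s,b)=G_b(X_t):=\sum_{s\in\cS_b}g(s)X_t(s),\qquad b\in[I],\ t\in[T].
\end{equation}
In the patrol problem, $w=1$ and $g$ is the occupancy bit. A policy $\phi$ is understood to be specified for each $h$. Its realized and expected costs are
\[
\hat\Gamma^{h,\phi}:=\frac1h\sum_{t,s,b}c_t(s,b)Y_t(s,b),\qquad \Gamma^{h,\phi}:=\mathbb{E}\,\hat\Gamma^{h,\phi}.
\]
The objective is to minimize $\Gamma^{h,\phi}$ over feasible policies.

\section{Relaxation and Indices}\label{sec:relax}

A \emph{flow} is an array $y_t(s,b)\ge0$ such that
\begin{equation}\label{eq:flow}
\sum_b y_t(s,b)=x_t(s),\quad\text{where}\quad x_1=\pi^0,\quad x_{t+1}(s')=\sum_{s,b}y_t(s,b)P_t(s,b,s').
\end{equation}
Its cost is $\Gamma(y):=\sum_{t,s,b}c_t(s,b)y_t(s,b)$. It is \emph{balanced} if $\sum_s w(s,b)y_t(s,b)=G_b(x_t)$ for all $b\in[I]$ and $t\in[T]$. Let $\Gamma^*$ be the least cost of a balanced flow, and call a balanced flow of this cost \emph{optimal}.

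Under any policy, $\mathbb{E}Y/h$ is a flow. Conversely, every flow arises in this way, by letting each sub-process choose $b$ with probability $y_t(s,b)/x_t(s)$. Thus, for every $h$, $\Gamma^*$ is the value of the relaxed problem in which \eqref{eq:budget} is required only in expectation, denoted by $\Gamma^{h,*}$ in \cite{fwc}. In particular, $\Gamma^{h,\phi}\ge\Gamma^*$ for feasible $\phi$. We assume that a balanced flow exists, as it does whenever a feasible policy exists.

For multipliers $\gamma\in\mathbb{R}^{IT}$, put $V_{T+1}=0$ and
\begin{align*}
Q_t(s,b)&:=c_t(s,b)+\gamma_{i(s),t}\,g(s)-\gamma_{b,t}\,w(s,b)+\sum_{s'}P_t(s,b,s')V_{t+1}(s'),\\
V_t(s)&:=\min_{b\in\cB(s)\cup\{0\}}Q_t(s,b),\qquad L(\gamma):=\sum_s\pi^0(s)V_1(s),
\end{align*}
where the term with $w$ is absent for $b=0$. Fix any maximizer $\gamma^*$ of $L$. With $\gamma=\gamma^*$, the \emph{index} of \cite{fwc} is
\[
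\eta_t(s,b):=Q_t(s,b)-Q_t(s,0).
\]
Hence $\eta_t(s,0)=0$, and for $b\neq0$ the index has the form $\vartheta_t(s)-\gamma^*_{b,t}w(s,b)$.

\begin{lemma}\label{lem:slack}
The function $L$ attains its maximum, which is $\Gamma^*$. A balanced flow $y$ is optimal if and only if, whenever $y_t(s,b)>0$, action $b$ minimizes $\eta_t(s,\cdot)$ over $\cB(s)\cup\{0\}$.
\end{lemma}
This is complementary slackness; Appendix~\ref{app:slack} gives the details.

The problem is \emph{strictly indexable} if, for all $i$ and $t$, the numbers $\vartheta_t(s)$ with $i(s)\in\cB_i$ are distinct. (The definition in \cite{fwc} is printed with ``if'' where ``only if'' is meant.)

\section{Scheduling Policies}\label{sec:policies}

\subsection{Index Policies}

Each slot has a fixed list of \emph{entries} $(s_\ell,b_\ell,q_\ell)$, $\ell=1,2,\ldots$, with $b_\ell\in\cB(s_\ell)$. Write $w_\ell=w(s_\ell,b_\ell)$. A \emph{sweep} goes down the list and gives action $b_\ell$ to as many unassigned sub-processes in state $s_\ell$ as the budget allows, up to $hq_\ell$. Their number is
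\begin{equation}\label{eq:sweep}
N_\ell=\Biggl\lfloor\min\Biggl\{X_t(s_\ell)-\sum_{m<\ell:\,s_m=s_\ell}N_m,\ \ \frac{1}{w_\ell}\Bigl(G_{b_\ell}(X_t)-\sum_{m<\ell:\,b_m=b_\ell}w_mN_m\Bigr),\ \ hq_\ell\Biggr\}\Biggr\rfloor.
\end{equation}
The remaining sub-processes rest. We use two lists, both in ascending order of $\eta_t(s,b)$.
\begin{itemize}
\item \textbf{IND}, the index policy of \cite{fwc}, has one \emph{plain} entry $(s,b,1)$ for each $s$ and $b\in\cB(s)$. Tied entries of one state are listed in ascending order of $b$. Other ties are broken in any fixed way.
\item \textbf{QIND} is built from an optimal flow $y^*$. It has the same plain entries and, for each $s$ and $b\in\cB(s)$, a \emph{quota} entry $(s,b,y^*_t(s,b))$. Among entries of equal index, the quota entries come first.
\end{itemize}
The cap $h$ of a plain entry imposes no restriction. Thus QIND also exhausts each index level before passing to the next, and it differs from IND only in how ties are broken.

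A sweep may leave some budget unspent; let $R_t$ be the total amount. We say that a policy $\phi$ \emph{follows} a list if there are $K\ge0$ and $0\le\epsilon_h\to0$ such that, in every slot and every system state, $\phi$ and the sweep give different actions to at most
\begin{equation}\label{eq:follow}
h\epsilon_h+KR_t
\end{equation}
sub-processes. The case $K=0$ is the closeness hypothesis of \cite{fwc}. That hypothesis is printed as a Euclidean distance of $o(h)$ between action vectors, which any two policies satisfy. We use the squared distance, as in the proof of \cite[Lemma 2]{fwc}.

\begin{remark}\label{rem:ties}
The algorithm in \cite{fwc} ranks individual pairs (sub-process, action) and may interleave the tied pairs of different sub-processes. For a strictly indexable patrol problem, all such orders give the counts \eqref{eq:sweep}. Indeed, adjacent pairs with different sub-processes and different budgets can be exchanged without effect. We may therefore sort each index level by $b$, after which every block with equal index and equal $b$ involves a single state.
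\end{remark}

\begin{remark}\label{rem:zero}
The general model of \cite{fwc} allows actions $b\neq0$ of weight zero, although neither patrolling nor the RMAB has any. Its algorithm can take such an action even when the index is positive, and we use the following rule instead. Omit the second term of \eqref{eq:sweep} for such an action, and delete its plain entry if its index is non-negative. In (A1) below, require also that no such action has index zero. The proof of Theorem~\ref{thm:main} then applies unchanged, because in Appendix~\ref{app:fluid} the deleted entries have target zero and the second term is needed only for plain entries of non-negative index.
\end{remark}

\subsection{Movement-Adapted Policies}

In the patrol problem, $R_t$ is the number of agents that the sweep leaves without a place. The \emph{movement adaption} of \cite{fwc} places them one at a time, as follows. Draw an arc $u\to v$ if some sub-area in the neighbourhood of $u$ is assigned an agent from $v$. Call $u$ \emph{open} if its neighbourhood contains an unassigned sub-area. For an unplaced agent in area $u_0$, take a shortest path $u_0\to\cdots\to u_k$ to an open area. Reassign one sub-area that witnesses each arc $u_j\to u_{j+1}$ to an agent from $u_j$, and place the freed agent of $u_k$ in an unassigned sub-area. Applied to IND, this is the \emph{movement-adapted index} (MAI) policy.

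\begin{lemma}\label{lem:adapt}
In the patrol problem, movement adaption of any list gives a feasible policy that follows the list with $\epsilon_h=0$ and $K=I$.
\end{lemma}
Appendix~\ref{app:adapt} contains the proof.

\section{Asymptotic Optimality}\label{sec:main}

\subsection{The Original Statement and Its Correction}

Theorem 3 of \cite{fwc} considers a strictly indexable problem and a feasible policy $\phi$ that follows IND with $K=0$. It asserts that, for every $\delta>0$, there are $H,\sigma>0$ with
\begin{equation}\label{eq:claim}
\bigl|\Gamma^{h,\phi}-\Gamma^*\bigr|\le e^{-\sigma h}+\delta\qquad\text{for all }h>H.
\end{equation}
Since $\delta$ is arbitrary, this is equivalent to $\Gamma^{h,\phi}\to\Gamma^*$. Section~\ref{sec:examples} refutes the assertion. The proof in \cite{fwc} relies on two properties that its hypotheses do not guarantee.
\begin{itemize}
\item[(A1)] For each $t$ and $b\in[I]$, at most one state $s$ has $\eta_t(s,b)=0$.
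\item[(A2)] Some optimal flow $y^*$ has the following property. Whenever $\min_b\eta_t(s,b)<0$, the entire mass of $y^*_t(s,\cdot)$ is on the minimizing action with the smallest label.
\end{itemize}
In the patrol problem, $\eta_t(s,b)=\vartheta_t(s)-\gamma^*_{b,t}$, so strict indexability implies (A1). By Lemma~\ref{lem:slack}, (A2) holds if these minimizing actions are unique. In particular, both properties hold when no two entries of IND are tied.

\begin{theorem}[Asymptotic Optimality]\label{thm:main}
Suppose that either
\begin{itemize}
\item[(a)] $\phi$ follows QIND, or
\item[(b)] $\phi$ follows IND, and (A1) and (A2) hold.
\end{itemize}
Then there is a constant $C$, independent of $h$, such that
\begin{equation}\label{eq:mean}
\bigl|\Gamma^{h,\phi}-\Gamma^*\bigr|\le C\bigl(h^{-1/2}+\epsilon_h\bigr).
\end{equation}
Moreover, for every $\delta>0$ there are $H,\sigma>0$ such that \eqref{eq:claim} holds and
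\begin{equation}\label{eq:tail}
\mathbb{P}\bigl\{|\hat\Gamma^{h,\phi}-\Gamma^*|>\delta\bigr\}\le e^{-\sigma h}\qquad\text{for all }h>H.
\end{equation}
\end{theorem}

Since $\Gamma^*$ is a lower bound, such a policy is asymptotically optimal if it is feasible. By Lemma~\ref{lem:adapt}, movement-adapted QIND is within $O(h^{-1/2})$ of optimal for every patrol problem.

\subsection{The Fluid Sweep}

Any list defines a flow $\yF$, which we call its \emph{fluid sweep}. Start from $x_1=\pi^0$. In slot $t$, compute numbers $n_\ell$ by \eqref{eq:sweep} with $x_t$ in place of $X_t$, with $h=1$, and without rounding. Let $\yF_t(s,b)$ be the sum of $n_\ell$ over the entries of $(s,b)$, let the remaining mass rest, and obtain $x_{t+1}$ from \eqref{eq:flow}.

\begin{proposition}\label{prop:fluid}
In both cases of Theorem~\ref{thm:main}, $\yF=y^*$.
\end{proposition}

\begin{proposition}\label{prop:track}
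Let $\phi$ follow a list. If $K=0$ or $\yF$ is balanced, then \eqref{eq:mean} and \eqref{eq:tail} hold with $\Gamma(\yF)$ in place of $\Gamma^*$.
\end{proposition}
These are proved in Appendices~\ref{app:fluid} and~\ref{app:track}.

\emph{Proof of Theorem~\ref{thm:main}.} By Proposition~\ref{prop:fluid}, $\yF$ is balanced and has cost $\Gamma^*$. Proposition~\ref{prop:track} gives \eqref{eq:mean} and \eqref{eq:tail}, and \eqref{eq:mean} implies \eqref{eq:claim}.\done

Proposition~\ref{prop:track} also decides the instances in which (A1) or (A2) fails. The resulting criterion is that of \cite{ggy,fmn}, specialized to IND.

\begin{corollary}\label{cor:iff}
If $\phi$ follows IND with $K=0$, then the conclusion \eqref{eq:claim} holds for every $\delta>0$ if and only if $\Gamma(\yF)=\Gamma^*$.
\end{corollary}

\subsection{The Mixed Policy}

Theorems 1 and 2 of \cite{fwc} are phrased through a mixed policy $\psi^*$. A \emph{threshold policy} uses only actions that minimize $\eta_t(s,\cdot)$ and, when the minimum is negative, only the one with the smallest label. The policy $\psi^*$ divides each class, in fixed proportions $p_m$ up to rounding, among finitely many threshold policies whose flows $y^m$ have a balanced average $\sum_mp_my^m$. Its existence is asserted in \cite[Proposition 2]{fwc}. Theorem 2 there concludes that $\Gamma^{h,\phi}-\Gamma^{h,\psi^*}\to0$, and Theorem 1 deduces from this that $\Gamma^{h,\phi}\to\Gamma^*$.

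\begin{corollary}\label{cor:mixed}
Suppose that $\psi^*$ exists. Then (A2) holds and $\Gamma^{h,\psi^*}=\Gamma^*+O(1/h)$. Consequently, \cite[Theorem 1]{fwc} holds, and \cite[Theorems 2 and 3, Corollary 1]{fwc} hold under (A1). In particular, they all hold if the problem is a strictly indexable patrol problem.
\end{corollary}
\emph{Proof.} The flow $y^*=\sum_mp_my^m$ is optimal by Lemma~\ref{lem:slack}, and it has the property in (A2). Rounding the proportions changes its cost by $O(1/h)$. Now apply Theorem~\ref{thm:main}(b), together with Lemma~\ref{lem:adapt} for MAI.\done

\section{Counterexamples}\label{sec:examples}

\subsection{A Strictly Indexable Patrol Problem}\label{subsec:ex1}

Take $T=1$ and three areas, with $\cB_1=\{1,3\}$, $\cB_2=\{2,3\}$ and $\cB_3=\{1,2,3\}$. Initially, every sub-area of areas 1 and 2 holds an agent, and area 3 is empty. Each sub-area of areas 1 and 2 is independently \emph{hot} or \emph{cold}, with probability $1/2$ each. A patrolled sub-area costs nothing. An unpatrolled sub-area in state $s$ costs $d(s)$, where the numbers $d(s)$ are distinct and
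\[
d\in[1,1.1]\ \text{ for cold states},\qquad d\in[2,2.1]\ \text{ for hot states},\qquad d\in[3,3.1]\ \text{ in area 3}.
\]
Since $\vartheta=-d$, the problem is strictly indexable.

\begin{proposition}\label{prop:counter}
In this problem, the following hold for every $h$ and every choice of $\gamma^*$.
\begin{itemize}
\item[(i)] IND is feasible in every system state, so it coincides with MAI, and $\Gamma^{h,\rm IND}-\Gamma^*\ge0.4$.
\item[(ii)] Every feasible policy $\phi$ has $\Gamma^{h,\phi}-\Gamma^*\ge1/(8\sqrt h)$.
\end{itemize}
\end{proposition}
Appendix~\ref{app:counter} contains the proof. The reason for (i) is that area 3 should draw half of its agents from each side. This forces $\gamma^*_1=\gamma^*_2$, and IND then takes all of them from area 1. The tie is between multipliers, so strict indexability does not exclude it and small changes of the costs do not remove it.

Part (i), with $\phi={\rm IND}$, refutes \cite[Theorem 3]{fwc} under any reading of the closeness hypothesis. IND is also not asymptotically optimal for the original problem, whose optimum tends to $\Gamma^*$ by Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:adapt}. Since (A1) holds, (A2) must fail and $\psi^*$ cannot exist. The faulty step is in the proof of \cite[Proposition 2]{fwc}, which applies Danskin's theorem only to the minimizers that obey the smallest-label rule.

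Part (ii) shows that the order $h^{-1/2}$ in \eqref{eq:mean} is sharp in general, and that $\delta$ cannot be removed from \eqref{eq:claim}. A similar obstruction for RMABs appears in \cite{ggy}.

\subsection{A Problem in Which Only (A1) Fails}

Take $T=I=2$, $\cB_1=\cB_2=\{1\}$ and $w=1$, with $g=1$ on class 1 and $g=0$ on class 2. Exactly $h$ sub-processes must then be active in each slot, and IND is always feasible. Class 1 has a single state, and each of its sub-processes pays $1$ if it rests in slot 2. A sub-process of class 2 pays $1$ if it rests in both slots. There are no other costs.

Strict indexability involves only class 1, so it holds. Activating class 2 and then class 1 costs nothing. Hence $\Gamma^*=0=L(0)$, and we may take $\gamma^*=0$. This schedule is realized by a threshold policy, so $\psi^*$ exists. However, all indices in slot 1 are zero, and if class 1 is listed first then $\Gamma^{h,\rm IND}=1$ for all $h$. Thus (A1) cannot be dropped from Theorem~\ref{thm:main}(b) or Corollary~\ref{cor:mixed}.

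\section{Conclusions}\label{sec:conclusion}

The indices of \cite{fwc} always admit an order of service with an optimal fluid limit, but the tie-breaking rule proposed there can lose a constant amount at every scale. Once ties are handled correctly, asymptotic optimality follows from the single recursion \eqref{eq:sweep}. The probability of a fixed deviation decays exponentially in $h$, whereas the expected gap to the relaxed bound can be of order $h^{-1/2}$. The correction needs only a primal solution of the LP whose dual already supplies the indices.

\appendices

\section{Proof of Lemma~\ref{lem:slack}}\label{app:slack}

Let $y$ be a flow. Multiply $Q_t(s,b)-V_t(s)$ by $y_t(s,b)$ and sum. By \eqref{eq:flow}, the terms in $V$ telescope, and
\begin{equation}\label{eq:telescope}
\Gamma(y)+\sum_{t}\sum_{b\in[I]}\gamma_{b,t}\Bigl(G_b(x_t)-\sum_sw(s,b)y_t(s,b)\Bigr)
=L(\gamma)+\sum_{t,s,b}y_t(s,b)\bigl(Q_t(s,b)-V_t(s)\bigr).
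\end{equation}
The last sum is non-negative, and it vanishes exactly when $y$ uses only minimizing actions. Such flows exist, so $L(\gamma)$ is the minimum of the left side over all flows. LP duality states that, if a linear program has a finite minimum and some of its equations are dualized, then the resulting dual function attains its maximum and the two values agree. Hence $\max L=\Gamma^*$. For balanced $y$ and $\gamma=\gamma^*$, the last sum in \eqref{eq:telescope} therefore equals $\Gamma(y)-\Gamma^*$. Since $Q_t(s,\cdot)$ and $\eta_t(s,\cdot)$ have the same minimizers, the lemma follows.\done

\section{Proof of Proposition~\ref{prop:fluid}}\label{app:fluid}

Suppose that $\yF$ and $y^*$ agree before slot $t$, so that they have the same $x_t$. Give each entry a \emph{target} $n^*_\ell$. The target is $y^*_t(s_\ell,b_\ell)$ for the entries of IND and the quota entries of QIND, and zero for the plain entries of QIND. It suffices to show that $n_\ell=n^*_\ell$ for all $\ell$. By Lemma~\ref{lem:slack}, an entry with a positive target has the least index of its state, and this index is at most zero.

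Assume that $n_m=n^*_m$ for $m<\ell$. Since $y^*$ is a balanced flow, the fluid form of \eqref{eq:sweep} reads
\[
n_\ell=\min\Biggl\{n^*_\ell+y^*_t(s_\ell,0)+\sum_{m>\ell:\,s_m=s_\ell}n^*_m,\quad n^*_\ell+\frac1{w_\ell}\sum_{m>\ell:\,b_m=b_\ell}w_mn^*_m,\quad q_\ell\Biggr\}.
\]
All three terms are at least $n^*_\ell$. We show that one of them equals $n^*_\ell$.
\begin{enumerate}
\item If $\ell$ is a quota entry, the third term does.
\item If $\ell$ is plain and has negative index, the first term does. Indeed, $y^*_t(s_\ell,0)=0$ by Lemma~\ref{lem:slack}, and no later entry of state $s_\ell$ has a positive target. In QIND, such an entry would be a quota entry of no larger index, and so would precede $\ell$. In IND, it would be the first entry of its state, by (A2).
\item If $\ell$ is plain and has non-negative index, the second term does. Otherwise, some later entry with budget $b_\ell$ has a positive target, and then both entries have index zero. In QIND, the later one would be a quota entry, and so would precede $\ell$. In IND, this contradicts (A1).
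\end{enumerate}
Induction on $\ell$, and then on $t$, completes the proof.\done

\section{Proof of Proposition~\ref{prop:track}}\label{app:track}

Define the noise under $\phi$ by $\xi_1:=X_1-h\pi^0$ and
\[
\xi_{t+1}(s'):=X_{t+1}(s')-\sum_{s,b}Y_t(s,b)P_t(s,b,s').
\]
Put $\xi:=\max_{t\in[T],s\in\cS}|\xi_t(s)|$ and $\Delta:=1+h\epsilon_h+\xi$. Write $U\approx u$ if $|U-hu|\le C\Delta$ on every sample path, for some constant $C$ independent of $h$. This relation is preserved by fixed linear combinations, by minima, and by rounding $U$ down.

Let $x_t$ belong to the flow $\yF$. We have $X_1\approx x_1$. Suppose that $X_t\approx x_t$. Then \eqref{eq:sweep} gives $N_\ell\approx n_\ell$, by induction on $\ell$. Hence the action counts of the sweep, resting included, are $\approx\yF_t$. If $\yF$ is balanced, it also follows that $R_t\approx0$. Under either hypothesis, the bound \eqref{eq:follow} is thus at most a constant times $\Delta$, so $Y_t\approx\yF_t$. By \eqref{eq:flow} and $|\xi_{t+1}|\le\Delta$, we obtain $X_{t+1}\approx x_{t+1}$ for $t<T$. Summing the costs over the $T$ slots gives a constant $C_0>0$ with
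\begin{equation}\label{eq:path}
\bigl|\hat\Gamma^{h,\phi}-\Gamma(\yF)\bigr|\le C_0\Bigl(\frac1h+\epsilon_h+\frac{\xi}{h}\Bigr).
\end{equation}

Given the states and actions before slot $t$, each $\xi_t(s)$ is a centered sum of $h$ independent indicators. Its variance is at most $h/4$, so $\mathbb{E}\xi\le T|\cS|\sqrt h/2$. Taking expectations in \eqref{eq:path} proves \eqref{eq:mean}.

By Hoeffding's inequality \cite{hoeffding}, a centered sum of $h$ independent indicators exceeds $u>0$ in absolute value with probability at most $2e^{-2u^2/h}$. For large $h$, \eqref{eq:path} and a union bound therefore give
\[
\mathbb{P}\bigl\{|\hat\Gamma^{h,\phi}-\Gamma(\yF)|>\delta\bigr\}\le\mathbb{P}\Bigl\{\xi>\frac{\delta h}{2C_0}\Bigr\}\le2T|\cS|\,e^{-\delta^2h/(2C_0^2)}.
\]
This proves \eqref{eq:tail} with $\sigma=\delta^2/(4C_0^2)$.\done

\section{Proof of Lemma~\ref{lem:adapt}}\label{app:adapt}

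Let area $u_0$ have an unplaced agent, and let $U$ be the set of areas reachable from $u_0$, including $u_0$. Suppose that no area of $U$ is open. Since $u\in\cB_u$, all $h|U|$ sub-areas of these areas are assigned agents, and by the definition of the arcs these agents come from $U$. This is impossible, because $U$ holds at most $h|U|$ agents and one of them is unplaced.

A shortest path to an open area thus exists, and it visits at most $I$ areas. The sub-areas that witness its arcs are distinct, since they are served from distinct areas. The reassignment changes the actions of at most $I$ sub-areas. It places one more agent of $u_0$ and leaves the number placed from every other area unchanged. After $R_t$ repetitions, \eqref{eq:budget} holds and at most $IR_t$ actions have changed.\done

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

A balanced flow patrols mass $2$ out of $3$, so it cannot do better than to leave exactly the cold mass unpatrolled. This is achieved when each of areas 1 and 2 covers its own hot half and sends its other agents to area 3. Hence $h\Gamma^*$ is the expected sum of $d$ over the cold sub-areas, and $\Gamma^*\le1.1$.

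(i) This optimal flow serves the vacant state of area 3 from both area 1 and area 2. Since $\eta(s,b)=-d(s)-\gamma^*_b$, Lemma~\ref{lem:slack} gives $\gamma^*_1=\gamma^*_2\ge\gamma^*_3$. Under IND, every sub-area therefore tries its neighbouring areas in ascending order of their labels.

Consider any system state. For $i\in\{1,2\}$, all $h$ sub-areas of area $i$ try area $i$ first, so its at most $h$ agents are all placed. An agent of area 3 may go anywhere, and there are at most $3h$ agents for $3h$ sub-areas, so it is placed too. Thus IND is feasible.

In the initial state, the sub-areas of area 3 try area 1 first, and they do so before the sub-areas of area 1. They take all its $h$ agents. Since area 3 has no agents, area 1 is left entirely unpatrolled. Therefore $\Gamma^{h,\rm IND}\ge(1+2)/2\ge\Gamma^*+0.4$.

(ii) Let $D\sim{\rm Bin}(2h,1/2)$ be the number of cold sub-areas. A feasible policy leaves exactly $h$ sub-areas unpatrolled, of which at least $(h-D)^+$ are not cold. The quantity $d-3/2$ is negative on cold sub-areas and at least $1/2$ on the others, so
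\[
h\hat\Gamma^{h,\phi}=\frac{3h}2+\sum_{\rm unpatrolled}\Bigl(d-\frac32\Bigr)\ge\frac{3h}2+\sum_{\rm cold}\Bigl(d-\frac32\Bigr)+\frac12(h-D)^+.
\]
Taking expectations and using $\mathbb{E}D=h$, we obtain
\[
\Gamma^{h,\phi}-\Gamma^*\ge\frac{\mathbb{E}(h-D)^+}{2h}=\frac1{4^{h+1}}\binom{2h}{h}\ge\frac1{8\sqrt h}.
\]
This proves the proposition.\done

\end{document}
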